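# A conditional central limit theorem given an arbitrary i.i.d. sum, with limits for measures of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $(\mathbf X_i,\mathbf Y_i)$ be i.i.d. pairs in which $\mathbf X_i$ has finite variance. We show that the normalized sum of the $\mathbf X_i$, given the sum of the $\mathbf Y_i$, is asymptotically normal on average over the conditioning value, whatever the law of $\mathbf Y_i$. The limit need not be the one suggested by the ordinary central limit theorem. It is found by projecting $\mathbf X$ onto the functions $g$ for which $\sum\mathbf Y_i$ determines $\sum g(\mathbf Y_i)$ exactly at every sample size. The same holds given any symmetric statistic that can be updated one observation at a time. This identifies the limits of the Yin–Yuan index and of Chatterjee's coefficient between two sums. For pairs with finite chi-square information and no nonconstant common function, we also find the limits of mutual information and maximal correlation, without moment assumptions.

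*Key words and phrases:* Additive function, conditional characteristic function, dependence measure, mutual information, zero–one law.

## 1 Introduction

Many measures of dependence compare a conditional distribution with a marginal one. For random vectors $\mathbf X\in\mathbb R^p$ and $\mathbf Y\in\mathbb R^q$, Yin and Yuan (2020) make this comparison through characteristic functions:

$$
\mathcal C_w^2(\mathbf X|\mathbf Y)=\mathrm E\int_{\mathbb R^p}|f_{\mathbf X|\mathbf Y}(t)-f_{\mathbf X}(t)|^2w(t)\,dt. \tag{1}
$$

With $w(t)$ proportional to $|t|^{-p-1}$, their index $R_c^2=\mathcal C_w^2(\mathbf X|\mathbf Y)/\mathcal C_w^2(\mathbf X|\mathbf X)$ is zero exactly under independence, and one exactly when $\mathbf X$ is a function of $\mathbf Y$. The coefficient of Chatterjee (2021) has the same two properties.

Yin and Yuan show that $\mathcal C_w$ is subadditive when independent pairs are added. They also find that $R_c^2=1-\sqrt{1-\rho^2}$ for a normal pair with correlation $\rho$. These two facts raise a question. Does the dependence between the sums of $n$ i.i.d. pairs settle down, and does it settle at a normal value?

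The central limit theorem gives no answer, because such measures are not weakly continuous (Bücher and Dette (2024)). They respond to convergence of conditional laws (Ansari and Wiesel (2026)). For example, let $Y$ be uniform on $\{0,1,\sqrt2\}$, and let $X$ be a nonconstant function of $Y$ that is uncorrelated with $Y$. The standardized sums converge to independent normal variables. Yet $\sum Y_i$ reveals how often each value occurred, so $R_c=1$ for every $n$.

Limit theorems for one sum given another include those of Steck (1957), Holst (1981), Janson (2001), Klein, Lagnoux, and Petit (2019), and Dey and Terlov (2023). They use lattice structure or smoothness of the conditioning variable. In return, they treat a prescribed conditioning value, and some give rates or go beyond i.i.d. summands. We know of no earlier theorem for an arbitrary law of $\mathbf Y$, where even the existence of a limit is not evident.

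We prove that a normal limit always exists when $\mathbf X$ has finite variance. Convergence is in the mean over the conditioning value, since conditional laws are defined only almost everywhere. The key is a zero–one law. Asymptotically, the regression on $\sum\mathbf Y_i$ retains the sums that $\sum\mathbf Y_i$ determines *exactly for every $n$*, and retains nothing orthogonal to them. For scalar $X$, the normal formula for $R_c^2$ therefore always holds in the limit, with $\rho$ replaced by a new correlation coefficient.

Several ideas are borrowed. We use the decomposition of Hoeffding (1948), which is also behind the monotonicity results of Dembo, Kagan, and Shepp (2001) and Artstein et al. (2004). The closest argument is that of Johnson (2020), who keeps the second-order term of this decomposition to bound an eigenvalue governing the convergence of Fisher information. We keep that term in an operator inequality, and need no density, compactness, or spectral gap. The step from regression to conditional normality uses conditionally independent copies, as in Yin and Yuan's distance formula for (1).

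Section 2 states the zero–one law and the conditional central limit theorem. Section 3 gives the limiting index, special distributions, and a bound that is uniform over the conditioning statistic. Section 4 treats density-based measures, and Section 5 treats tests. Section 6 concludes. Proofs are in the Supplementary Material at the end.

## 2 The class of additive functions

Let $Z,Z_1,Z_2,\ldots$ be i.i.d. with law $\mu$ on a standard Borel space. The main case is $Z=(\mathbf X,\mathbf Y)$. Let $\mathcal H$ be the space of real, mean-zero functions in $L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write $S_n(g)=\sum_{i\le n}g(Z_i)$.

**Definition 2.1** *A sequence of measurable statistics $T_n=t_n(Z_1,\ldots,Z_n)$ is an* aggregate *if each $t_n$ is symmetric in its arguments and each $T_{n+1}$ is a measurable function of $(T_n,Z_{n+1})$.*

Sums of random vectors are aggregates. So are sums modulo an integer, maxima, empirical distributions, and tuples of these. Closely related structures appear in the theory of sufficiency (Lauritzen (1988)).

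**Definition 2.2** *A function $g\in\mathcal H$ is* additive *for $(T_n)$ if, for every $n\ge1$, $S_n(g)$ is almost surely a measurable function of $T_n$. These functions form a closed subspace $\mathcal A$. The orthogonal projection onto $\mathcal A$ is denoted by $\Pi$.*

Define self-adjoint operators $0\le\Pi_n\le I$ on $\mathcal H$ by

$$
\langle f,\Pi_ng\rangle=n^{-1}\,\mathrm E\big[S_n(f)\,\mathrm E\{S_n(g)|T_n\}\big].
$$

If $\|g\|=1$, then $\langle g,\Pi_ng\rangle$ is the fraction of the variance of $S_n(g)$ explained by $T_n$.

**Theorem 2.1** *(Zero–one law) Let $(T_n)$ be any aggregate.*

1. *For every $n$, $\ \Pi_{n+1}\le\Pi_n-n^{-1}(\Pi_n-\Pi_n^2)$.*
2. *The operators $\Pi_n$ decrease strongly to $\Pi$.*
3. *For every $g\in\mathcal H$, $\ n^{-1}\mathrm E\big[\mathrm E\{S_n(g)|T_n\}-S_n(\Pi g)\big]^2$ decreases to zero.*

Now let $\mathbf X\in\mathbb R^p$ be a function of $Z$ with mean zero and finite covariance matrix $\Sigma$. Applying $\Pi$ to each coordinate, put

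$$
\mathbf S_n=n^{-1/2}\sum_{i\le n}\mathbf X_i,\qquad \mathbf A_n=n^{-1/2}S_n(\Pi\mathbf X),\qquad \Sigma_0=\mathrm{Cov}(\mathbf X-\Pi\mathbf X).
$$

The vector $\mathbf A_n$ is a function of $T_n$, and converges in law to $N(0,\Sigma-\Sigma_0)$. We write $\mathcal L(\cdot|\cdot)$ for a conditional law and $W_2$ for the quadratic Wasserstein distance.

**Theorem 2.2** *(Conditional central limit theorem) Let $(T_n)$ be any aggregate, and suppose $\mathrm E\mathbf X=0$ and $\mathrm E|\mathbf X|^2<\infty$. For every $t\in\mathbb R^p$,*

$$
\mathrm E\big|f_{\mathbf S_n|T_n}(t)-\exp(it^T\mathbf A_n-\tfrac12t^T\Sigma_0t)\big|^2\to0. \tag{2}
$$

*Moreover,*

$$
\mathrm E\,W_2^2\big\{\mathcal L(\mathbf S_n|T_n),\,N(\mathbf A_n,\Sigma_0)\big\}\to0. \tag{3}
$$

For $T_n=\sum\mathbf Y_i$, nothing is assumed about the law of $\mathbf Y$. The limiting conditional covariance is always nonrandom.

## 3 The limiting index and its properties

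Formula (1) makes sense for any conditioning variable. For scalar $S$, Chatterjee's coefficient is

$$
\xi(S|T)=\frac{\int\mathrm{Var}\{\mathrm P(S\ge s|T)\}\,dP_S(s)}{\int\mathrm{Var}\{\mathbf 1(S\ge s)\}\,dP_S(s)}.
$$

For nonconstant scalar $X\in\mathcal H$, define the *additive correlation* $\rho_*=\|\Pi X\|/\|X\|$.

**Theorem 3.1** *Assume the conditions of Theorem 2.2, with $\Sigma\ne0$.*

1. *If $w\ge0$ and $\int\min(1,|t|^2)w(t)\,dt<\infty$, then*
$$\mathcal C_w^2(\mathbf S_n|T_n)\to\int\big(e^{-t^T\Sigma_0t}-e^{-t^T\Sigma t}\big)w(t)\,dt.$$
2. *With $\mathbf G\sim N(0,I_p)$,*
$$R_c^2(\mathbf S_n|T_n)\to1-\frac{\mathrm E|\Sigma_0^{1/2}\mathbf G|}{\mathrm E|\Sigma^{1/2}\mathbf G|}.$$
3. *If $p=1$, then*
$$R_c^2(\mathbf S_n|T_n)\to1-\sqrt{1-\rho_*^2},\qquad \xi(\mathbf S_n|T_n)\to\frac3\pi\arcsin\frac{1+\rho_*^2}2-\frac12.$$

### 3.1 Special distributions

In this subsection $T_n=\sum_{i\le n}\mathbf Y_i$. Additive functions depend on $\mathbf Y$ alone. They include the space $\mathcal A_{\rm lin}$ of centered, square-integrable linear functions of $\mathbf Y$. When $\mathbf Y$ has finite variance, $\rho_*^2$ therefore lies between the squared multiple correlation and the correlation ratio $\mathrm{Var}\{\mathrm E(X|\mathbf Y)\}/\mathrm{Var}(X)$.

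**Spread-out distributions.** If the law of some $T_k$ has a nonzero absolutely continuous part, then $\mathcal A=\mathcal A_{\rm lin}$. In particular, if $Y$ is Cauchy, then $\mathcal A=\{0\}$. The index then tends to zero for every nonconstant $X$ of finite variance, even for $X=\arctan Y$.

**Discrete distributions.** Let $\mathbf Y$ be discrete with set of atoms $D$, and fix $y_0\in D$. A centered, square-integrable $g$ is additive if and only if $g(y)-g(y_0)=\lambda(y-y_0)$ on $D$, for a real-valued homomorphism $\lambda$ on the group generated by $D-D$. If $D\subset\mathbb Z^q$, then $\mathcal A=\mathcal A_{\rm lin}$.

**Rationally independent supports.** If $\mathbf Y$ is carried by a Borel set that is linearly independent over $\mathbb Q$, then every centered, square-integrable function of $\mathbf Y$ is additive. Hence $\rho_*^2$ is the correlation ratio. Rudin (1960) constructed a compact subset of $\mathbb R$ of this kind that carries a law whose characteristic function vanishes at infinity. Thus bounded support and Cramér's condition together do not imply the classical conditional limit.

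**The Cantor distribution.** If $Y$ has the middle-thirds Cantor law, then $\mathcal A=\mathcal A_{\rm lin}$. The classical conditional limit holds, although every $T_n$ is singular continuous.

### 3.2 A uniform bound

Let $p=1$ and $\mathrm EX^2=1$. Put $M_n=\mathrm E(\mathbf S_n|T_n)$ and $\sigma_n^2=\mathrm E\,\mathrm{Var}(\mathbf S_n|T_n)$. We measure the departure from conditional normality by

$$
d_n=\sup_{t\ne0}\frac{\mathrm E\big|f_{\mathbf S_n|T_n}(t)-\exp(itM_n-\frac12t^2\sigma_n^2)\big|}{t^2+|t|^3}.
$$

No rate for $d_n$ holds uniformly over aggregates. Take $X=\pm1$ with equal probabilities, let $T_n=\sum X_i$ modulo an odd integer $b$, and set $n=b^2$. Then $|f_{\mathbf S_n|T_n}(2\pi)|=1$, while the de Moivre–Laplace local theorem keeps $\sigma_n^2$ away from zero as $b\to\infty$. Such sample sizes are, however, uniformly rare on a logarithmic scale.

**Theorem 3.2** *Suppose $\mathrm EX=0$, $\mathrm EX^2=1$, and $\beta=\mathrm EX^4<\infty$. For every aggregate and every $0<\epsilon\le1$,*

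$$
\sum_{n:\,d_n>\epsilon}\frac1n\le\frac3\epsilon\log\frac{303\beta}{\epsilon^2}.
$$

## 4 Density-based measures

Yin and Yuan present their class as a counterpart to the $\phi$-divergences. Under further conditions, these too have limits governed by additive functions. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information.

### 4.1 Relative entropy

**Theorem 4.1** *Assume the conditions of Theorem 2.2, with $\Sigma_0$ nonsingular. Then*

$$
D_n=\mathrm E\,\mathrm{KL}\{\mathcal L(\mathbf S_n|T_n)\,\|\,N(\mathbf A_n,\Sigma_0)\}
$$

*is nonincreasing. If some $D_k$ is finite, then $D_n\to0$ and $I(\mathbf S_n;T_n)\to\frac12\log(\det\Sigma/\det\Sigma_0)$.*

For constant $T_n$, this reduces to the theorems of Barron (1986) and Artstein et al. (2004). Our proof follows Barron's smoothing argument. Ma et al. (2024) prove an entropic limit theorem that conditions on all of $\mathbf Y_1,\ldots,\mathbf Y_n$.

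### 4.2 The $\phi$-divergence family

Next we allow both marginal laws to be arbitrary. Let $(U_n)$ be an aggregate of the $\mathbf X_i$ and $(T_n)$ an aggregate of the $\mathbf Y_i$, for example the two sums. Denote their additive spaces by $\mathcal A_X$ and $\mathcal A_Y$. We make no moment assumptions, but impose two conditions on the dependence.

*Condition $B_1$:* The joint law has a density $L$ with respect to $P_{\mathbf X}\otimes P_{\mathbf Y}$, and $L\in L^2(P_{\mathbf X}\otimes P_{\mathbf Y})$.

*Condition $B_2$:* If $a(\mathbf X)=b(\mathbf Y)$ almost surely, then $a(\mathbf X)$ is almost surely constant.

Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values, padded with zeros, of the form $\mathrm E\{a(\mathbf X)b(\mathbf Y)\}$ on $\mathcal A_X\times\mathcal A_Y$. Let $L_n$ be the density of $(U_n,T_n)$ with respect to the product of its marginals. Let $L_\infty$ be the corresponding density for two sequences formed from independent standard normal pairs with correlations $\rho_j$. Write $\mathrm E_0$ for expectation under the product of the marginals.

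**Theorem 4.2** *Under Conditions $B_1$ and $B_2$, these densities exist, and $\mathrm E_0\phi(L_n)\to\mathrm E_0\phi(L_\infty)$ for every continuous $\phi$ on $[0,\infty)$ of at most quadratic growth. In particular,*

$$
I(U_n;T_n)\to-\tfrac12\sum_j\log(1-\rho_j^2),\qquad \mathrm E_0L_n^2\to\prod_j(1-\rho_j^2)^{-1}.
$$

*The maximal correlation of $U_n$ and $T_n$ tends to $\rho_1$.*

When both aggregates are empirical distributions, this is the likelihood ratio of the broken-sample problem. Its limit was studied by Bai and Hsing (2005) and Harchaoui, Liu, and Pal (2024). The new point is the effect of any further aggregation.

Neither condition can simply be dropped. Let $V,V',V''$ be i.i.d.

- If they are fair Bernoulli variables, take $X=V+2V'$ and $Y=V+2V''$. Condition $B_1$ holds. The sums share their parity, so their maximal correlation is one, whereas $\rho_1=1/5$.
- If they are standard Cauchy, take $X=V+V'$ and $Y=V+V''$. Condition $B_2$ holds and all $\rho_j$ vanish. By stability, the mutual information of the sums is the same positive number for every $n$.

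## 5 Testing procedures

A permutation test conditions on the two marginal empirical distributions, which together form an aggregate. Theorem 2.2 therefore also covers the weighted permutations that arise under a dependent null law.

**Theorem 5.1** *Suppose $Z=(\mathbf X,\mathbf Y)$ has a positive density $L$ with respect to $P_{\mathbf X}\otimes P_{\mathbf Y}$, and let $T_n$ be the pair of marginal empirical distributions.*

1. *The space $\mathcal A$ consists of the elements of $\mathcal H$ of the form $a(\mathbf X)+b(\mathbf Y)$, with $a$ and $b$ measurable.*
2. *Given the data, draw a permutation $\pi$ with probability proportional to $\prod_iL(\mathbf X_i,\mathbf Y_{\pi(i)})$. For every $g\in\mathcal H$, the conditional law of $n^{-1/2}\sum_i(g-\Pi g)(\mathbf X_i,\mathbf Y_{\pi(i)})$ tends to $N(0,\|g-\Pi g\|^2)$ in the sense of (3).*

For $L=1$, this is a random-score version of the combinatorial central limit theorem of Hoeffding (1951). Harchaoui, Liu, and Pal (2024) study the conditional mean for general $L$ under further assumptions.

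Finally, suppose only $T_n$ is observed. Consider alternatives $\mu_n$ with score $g\in\mathcal H$, meaning that

$$
\int\big\{\sqrt n\,(d\mu_n^{1/2}-d\mu^{1/2})-\tfrac12g\,d\mu^{1/2}\big\}^2\to0. \tag{4}
$$

**Theorem 5.2** *Let $(T_n)$ be any aggregate, and assume (4). Let $\lambda_n$ be the likelihood ratio of $T_n$ under $\mu_n^n$ against $\mu^n$. Then, under $\mu^n$,*

$$
\log\lambda_n=n^{-1/2}S_n(\Pi g)-\tfrac12\|\Pi g\|^2+o_P(1).
$$

Le Cam and Yang (1988) study when local asymptotic normality survives a loss of information. Theorem 5.2 shows that, under (4), it survives every aggregation. No asymptotic Fisher information is lost if and only if the aggregate determines the score sum exactly at every sample size.

## 6 Conclusion

For i.i.d. summands of finite variance, conditioning on an aggregate always produces a normal limit. Lattice and density assumptions serve only to identify the subspace $\mathcal A$. The same subspace determines the limiting Yin–Yuan index and, under the conditions of Section 4, the limits of density-based measures.

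We have not computed $\mathcal A$ for general singular laws. Nor have we found the limit of mutual information in general when Condition $B_2$ fails. The parity example suggests that an additional group-theoretic term is then needed.

## Supplementary Material

### S1 Proof of Theorem 2.1

Fix $g\in\mathcal H$ and let $h=\mathrm E\{g(Z_1)|T_n\}$. By symmetry, $h=n^{-1}\mathrm E\{S_n(g)|T_n\}$. It is a centered symmetric function of $Z_1,\ldots,Z_n$, so it has an orthogonal Hoeffding decomposition

$$
h=\sum_{\emptyset\ne B\subset\{1,\ldots,n\}}h_{|B|}(Z_B).
$$

Here each $h_d$ is symmetric and integrates to zero in every argument. Put $v_d=\binom nd\mathrm Eh_d^2$. For $f\in\mathcal H$, we have $\langle f,h_1\rangle=\mathrm E\{f(Z_1)h\}=n^{-1}\langle f,\Pi_ng\rangle$. Therefore

$$
v_1=n^{-1}\|\Pi_ng\|^2,\qquad\sum_{d\ge1}v_d=\mathrm Eh^2=n^{-1}\langle g,\Pi_ng\rangle.
$$

Let $\bar h$ be the average of $h$ over the $n+1$ subsamples of size $n$ of $Z_1,\ldots,Z_{n+1}$. A set of size $d$ lies in $n+1-d$ of these subsamples, which gives

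$$
(n+1)\,\mathrm E\bar h^2=\sum_d(n+1-d)v_d.
$$

By independence, $h=\mathrm E\{g(Z_1)|T_n,Z_{n+1}\}$. The updating property and then symmetry yield

$$
\mathrm E\{g(Z_1)|T_{n+1}\}=\mathrm E(h|T_{n+1})=\mathrm E(\bar h|T_{n+1}).
$$

Conditional expectation is a contraction, so

$$
\langle g,\Pi_{n+1}g\rangle\le(n+1)\mathrm E\bar h^2\le n\sum_{d\ge1}v_d-\sum_{d\ge2}v_d=\langle g,\Pi_ng\rangle-\frac1n\langle g,(\Pi_n-\Pi_n^2)g\rangle.
$$

This proves part 1.

Since $\Pi_n-\Pi_n^2\ge0$, the operators $\Pi_n$ decrease. They therefore have a strong limit $\Pi_\infty$, and $\Pi_n^2\to\Pi_\infty^2$ strongly. Summing part 1 gives

$$
\sum_n n^{-1}\langle g,(\Pi_n-\Pi_n^2)g\rangle\le\|g\|^2.
$$

The harmonic series diverges, so $\Pi_\infty=\Pi_\infty^2$. Thus $\Pi_\infty$ is an orthogonal projection.

By monotonicity, $g$ lies in its range exactly when $\langle g,\Pi_ng\rangle=\|g\|^2$ for all $n$. This says that $\mathrm E\{S_n(g)|T_n\}=S_n(g)$ for all $n$, so $\Pi_\infty=\Pi$. Finally, the quantity in part 3 equals $\langle g-\Pi g,\Pi_n(g-\Pi g)\rangle$, which decreases to zero. ∎

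### S2 Proof of Theorem 2.2

**Blocking.** For $k\le n$, split the sample into $m=\lfloor n/k\rfloor$ blocks of size $k$ and a remainder. Let $T^{(b)}$ be $t_k$ evaluated on block $b$. Let $\mathcal G$ be generated by $T^{(1)},\ldots,T^{(m)}$ and the observations in the remainder. We claim that

$$
\sigma(T_n)\subset\mathcal G\quad\text{up to null sets.} \tag{5}
$$

By symmetry and repeated updating, $T_n$ is a function of $T^{(b)}$ and the observations outside block $b$. Conditional expectation given these variables therefore fixes every bounded function of $T_n$. These $m$ conditional expectations act on different tensor factors of $L^2(\mu^n)$, and their product is $\mathrm E(\cdot|\mathcal G)$. This proves (5).

**Proof of (2).** Put $g=t^T(\mathbf X-\Pi\mathbf X)$ and $F_n=\mathrm E\{e^{iS_n(g)/\sqrt n}|T_n\}$. Since $\mathbf A_n$ is a function of $T_n$, it suffices to show that $F_n\to e^{-\|g\|^2/2}$ in $L^2$. The ordinary central limit theorem gives $\mathrm EF_n\to e^{-\|g\|^2/2}$.

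Fix $k$. Let $\Delta$ be the difference of two conditionally independent copies of $S_k(g)$ given $T_k$. Then $\mathrm E\Delta=0$, and

$$
\mathrm Ee^{iu\Delta}=\mathrm E\big|\mathrm E(e^{iuS_k(g)}|T_k)\big|^2,\qquad \mathrm E\Delta^2=2k\big(\|g\|^2-\langle g,\Pi_kg\rangle\big).
$$

By (5) and the independence of the blocks,

$$
\mathrm E|F_n|^2\le\mathrm E\big|\mathrm E(e^{iS_n(g)/\sqrt n}|\mathcal G)\big|^2=\big(\mathrm Ee^{i\Delta/\sqrt n}\big)^m\to\exp\big(-\|g\|^2+\langle g,\Pi_kg\rangle\big).
$$

Since $\Pi g=0$, Theorem 2.1 gives $\langle g,\Pi_kg\rangle\to0$ as $k\to\infty$. Hence $\limsup\mathrm E|F_n|^2\le\lim|\mathrm EF_n|^2$, and (2) follows.

**Proof of (3).** Let $\nu_n=\mathcal L(\mathbf S_n-\mathbf A_n|T_n)$ and $\gamma=N(0,\Sigma_0)$. By Fourier inversion, (2), and dominated convergence, $\int\psi\,d\nu_n\to\int\psi\,d\gamma$ in $L^1$ for every $\psi\in C_c^\infty$. Using a countable dense family of such $\psi$, every subsequence has a further subsequence along which $\nu_n\to\gamma$ weakly, almost surely.

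Put $q_n=\int|x|^2d\nu_n$ and $q_\infty=\mathrm{tr}\,\Sigma_0$. Along this subsequence, $\liminf q_n\ge q_\infty=\mathrm Eq_n$. Hence $\mathrm E|q_n-q_\infty|=2\mathrm E(q_\infty-q_n)_+\to0$. Weak convergence together with convergence of second moments implies convergence in $W_2$, so $W_2(\nu_n,\gamma)\to0$ in probability along the subsequence. The bound $W_2^2(\nu_n,\gamma)\le2q_n+2q_\infty$ gives uniform integrability, and (3) follows. ∎

### S3 Proof of Theorem 3.1

The expected integrand in (1), without its weight, is $\mathrm E|f_{\mathbf S_n|T_n}(t)|^2-|f_{\mathbf S_n}(t)|^2$. By (2), it tends to $e^{-t^T\Sigma_0t}-e^{-t^T\Sigma t}$. It is at most $1-|f_{\mathbf S_n}(t)|^2\le\min(1,t^T\Sigma t)$, so dominated convergence proves part 1.

In the same way, $\mathcal C_w^2(\mathbf S_n|\mathbf S_n)\to\int(1-e^{-t^T\Sigma t})w(t)\,dt$. The weight defining $R_c$ satisfies $\int(1-\cos t^Tx)w(t)\,dt=|x|$. The last limit is then $\sqrt2\,\mathrm E|\Sigma^{1/2}\mathbf G|$, and the same identity applies to $\Sigma_0$. This proves part 2 and the first limit in part 3.

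For $\xi$, write $S=\mathbf S_n$. Let $S^\circ$ be a conditionally independent copy given $T_n$, and let $S',S''$ be independent copies of $S$, independent of $(S,S^\circ)$. Then

$$
\xi(S|T_n)=\frac{\mathrm P(S\wedge S^\circ\ge S')-\mathrm P(S\wedge S''\ge S')}{\mathrm P(S\ge S')-\mathrm P(S\wedge S''\ge S')}.
$$

The characteristic function of $(S,S^\circ)$ is $\mathrm E\{f_{S|T_n}(s)f_{S|T_n}(t)\}$. By (2), this pair converges in law to a normal pair with correlation $\rho_*^2$. Ties with $S'$ have probability zero in the limit. The normal orthant formula gives

$$
\mathrm P(S\wedge S^\circ\ge S')\to\frac14+\frac1{2\pi}\arcsin\frac{1+\rho_*^2}2.
$$

Also $\mathrm P(S\wedge S''\ge S')\to1/3$ and $\mathrm P(S\ge S')\to1/2$. Substitution completes the proof. ∎

### S4 Derivations for Section 3.1

Taking $n=1$ shows that an additive $g$ is a function of $\mathbf Y$.

**Spread-out distributions.** Let $g$ be additive, with $S_n(g)=G_n(T_n)$. Fix $u\in\mathbb R$, and consider the complex measure $\nu=e^{iug}P_{\mathbf Y}$. Its convolution powers are $\nu^{*n}=e^{iuG_n}P_{T_n}$, and each has total variation one. Thus $\nu$ has spectral radius one in the commutative Banach algebra of finite complex measures on $\mathbb R^q$. By Gelfand theory, some multiplicative linear functional $\varphi$ of norm one satisfies $|\varphi(\nu)|=1$.

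Let $f$ be the absolutely continuous part of $\nu^{*k}$. The singular part has norm less than one, while $|\varphi(\nu^{*k})|=1$. Hence $\varphi(f)\ne0$.

Every nonzero multiplicative linear functional on $L^1(\mathbb R^q)$ evaluates the Fourier transform at some point $\theta$ (Rudin (1962, Theorem 1.2.2)). Applying this to $f$ and $\nu*f$ gives $\varphi(\nu)=\hat\nu(\theta)$. Consequently, the closed subgroup

$$
\big\{(\theta,u)\in\mathbb R^{q+1}:\ |\mathrm Ee^{i\theta^T\mathbf Y+iug(\mathbf Y)}|=1\big\}
$$

projects onto the whole $u$-axis. A closed subgroup of $\mathbb R^{q+1}$ is the sum of a linear subspace and a countable lattice. The subspace must therefore contain a vector $(\theta,1)$. The characteristic function of $\theta^T\mathbf Y+g(\mathbf Y)$ then has modulus one everywhere, so this variable is constant.

**Discrete distributions.** Additivity means that, for points of $D$, the relation $\sum_{i\le n}(y_i-y_i')=0$ implies $\sum_{i\le n}\{g(y_i)-g(y_i')\}=0$. This is exactly the condition for

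$$
\lambda\Big(\sum(y_i-y_i')\Big)=\sum\{g(y_i)-g(y_i')\}
$$

to define a homomorphism. A subgroup of $\mathbb Z^q$ has a basis that is linearly independent over $\mathbb R$. In that case, $\lambda$ extends to a linear map.

**Rationally independent supports.** The map from an unordered $n$-tuple of points of the set to its sum is Borel and injective. By the Lusin–Souslin theorem, it has a Borel inverse on its image. Thus $T_n$ determines every $S_n(g)$.

**The Cantor distribution.** Write $Y=2\sum_j\varepsilon_j3^{-j}$, with independent fair digits $\varepsilon_j\in\{0,1\}$. For additive $g$, let $\Delta_jg$ be the change in $g$ when digit $j$ goes from 0 to 1. It depends only on the other digits.

Exchanging digit $j$ between $Y_1$ and $Y_2$ preserves both their joint law and their sum. It therefore preserves $g(Y_1)+g(Y_2)$ almost surely. Hence $\Delta_jg(Y_1)=\Delta_jg(Y_2)$ almost surely, and by independence $\Delta_jg$ is a constant $c_j$. All Walsh coefficients of order at least two vanish, so $g=\sum_jc_j(\varepsilon_j-\frac12)$.

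Now take three summands. Consider the event that all three have digit $j+1$ equal to 1 and the first has digit $j$ equal to 0. Flipping these four digits preserves measure and, on this event, preserves the sum. Thus $c_j=3c_{j+1}$, and $g$ is linear. ∎

### S5 Proof of Theorem 3.2

Use the blocks of S2. Let $R_b$ be $n^{-1/2}$ times the sum of the $X_i$ in block $b$, centered conditionally on $T^{(b)}$. Put $D=\mathrm E(\mathbf S_n|\mathcal G)-M_n$. By (5),

$$
\mathbf S_n=M_n+D+\sum_bR_b,\qquad\mathrm E(D|T_n)=0.
$$

With $s^2=\sum_b\mathrm ER_b^2=(mk/n)\sigma_k^2\le1$, orthogonality gives

$$
\mathrm ED^2=\sigma_n^2-s^2\le\sigma_n^2-\sigma_k^2+k/n.
$$

A block sum has fourth moment at most $3\beta k^2$. Hence $\delta^2:=\sum_b\mathrm ER_b^4\le48\beta k/n$.

Given $\mathcal G$, the $R_b$ are independent and centered. Their conditional variances $v_b=\mathrm E(R_b^2|T^{(b)})$ are independent random variables. The Cauchy–Schwarz inequality gives

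$$
\sum_b\mathrm E|R_b|^3\le\delta,\qquad \mathrm E\Big|\sum_bv_b-s^2\Big|\le\delta.
$$

Taylor expansion gives $|\mathrm E(e^{itR_b}|\mathcal G)-e^{-t^2v_b/2}|\le\frac12|t|^3\mathrm E(|R_b|^3|\mathcal G)$. Multiplying over blocks,

$$
\mathrm E\big|\mathrm E(e^{it\sum_bR_b}|\mathcal G)-e^{-t^2s^2/2}\big|\le\tfrac12(t^2+|t|^3)\delta.
$$

Each of $\mathrm E|\mathrm E(e^{itD}|T_n)-1|$ and $|e^{-t^2s^2/2}-e^{-t^2\sigma_n^2/2}|$ is at most $\frac12t^2\mathrm ED^2$. Since $\beta\ge1$, we obtain

$$
d_n\le\mathrm ED^2+\delta/2\le\sigma_n^2-\sigma_k^2+5\sqrt{\beta k/n}.
$$

Let $r=\lceil100\beta/\epsilon^2\rceil$. If $n\ge r$ and $d_n>\epsilon$, then $\sigma_n^2-\sigma_{\lfloor n/r\rfloor}^2>\epsilon/2$. By Theorem 2.1, $\sigma_n^2$ is nondecreasing and lies in $[0,1]$. Therefore

$$
\sum_{n\ge r}\frac{\sigma_n^2-\sigma_{\lfloor n/r\rfloor}^2}n\le\sum_{j\ge1}(\sigma_{j+1}^2-\sigma_j^2)\sum_{j<n<r(j+1)}\frac1n\le\log(2r).
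$$

The sum in the theorem is thus at most $1+\log r+(2/\epsilon)\log(2r)\le(3/\epsilon)\log(3r)$. Finally, $r\le101\beta/\epsilon^2$. ∎

### S6 Proof of Theorem 4.1

After a linear change of variables, $\Sigma_0=I_p$. Let $\gamma=N(0,I_p)$ and $c_t=\sqrt{1-e^{-2t}}$. For a law $\nu$ with finite second moment, let $\nu^t$ be the law of $e^{-t}\mathbf R+c_t\mathbf G$, where $\mathbf R\sim\nu$ and $\mathbf G\sim\gamma$ are independent.

We use the integrated de Bruijn identity (Barron (1986); Bakry, Gentil, and Ledoux (2014, Section 5.2)). For $s\ge0$,

$$
\mathrm{KL}(\nu^s\|\gamma)=\int_s^\infty\mathcal I(\nu^t)\,dt,\qquad\mathcal I(\nu^t)=\int\Big|\nabla\log\frac{d\nu^t}{d\gamma}\Big|^2d\nu^t,
$$

where both sides may be infinite at $s=0$. Differentiating the Gaussian convolution shows that the gradient at $x$ is $x-c_t^{-1}\mathrm E(\mathbf G\,|\,e^{-t}\mathbf R+c_t\mathbf G=x)$.

Adjoin an independent $\mathbf G_i\sim\gamma$ to each $Z_i$. For $t>0$, put

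$$
\mathbf V^t=e^{-t}(\mathbf X-\Pi\mathbf X)+c_t\mathbf G,\qquad \tilde T_n=(T_n,S_n(\mathbf V^t)).
$$

Then $(\tilde T_n)$ is an aggregate. With $\nu_n$ as in S2,

$$
\mathcal I_n(t):=\mathrm E\,\mathcal I(\nu_n^t)=n^{-1}\mathrm E\big|\mathrm E\{S_n(\mathbf V^t-\mathbf G/c_t)\,|\,\tilde T_n\}\big|^2.
$$

By Theorem 2.1, this is nonincreasing in $n$. So is $D_n=\int_0^\infty\mathcal I_n(t)\,dt$.

Joint convexity of KL, applied to an optimal coupling of $\nu$ and $\gamma$, gives $\mathrm{KL}(\nu^s\|\gamma)\le W_2^2(\nu,\gamma)/\{2(e^{2s}-1)\}$. For $n\ge k$ and $s>0$, it follows that

$$
D_n\le\int_0^s\mathcal I_k(t)\,dt+\frac{\mathrm EW_2^2(\nu_n,\gamma)}{2(e^{2s}-1)}.
$$

If $D_k<\infty$, let $n\to\infty$ using (3), and then let $s\to0$. This gives $D_n\to0$.

Let $D_n^0=\mathrm{KL}\{\mathcal L(\mathbf S_n)\|N(0,\Sigma)\}$. Computing $\mathrm E\,\mathrm{KL}\{\mathcal L(\mathbf S_n|T_n)\|N(0,\Sigma)\}$ in two ways gives

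$$
I(\mathbf S_n;T_n)+D_n^0=D_n+\tfrac12\log(\det\Sigma/\det\Sigma_0).
$$

Hence $D_k^0<\infty$. The result just proved, applied to a constant aggregate, gives $D_n^0\to0$. ∎

### S7 Proof of Theorem 4.2

We use the Fock-space description of symmetric statistics due to Dynkin and Mandelbaum (1983).

**Step 1: one aggregate.** Let $\mathcal F_d$ consist of the complex symmetric functions in $L^2(\mu^d)$ that integrate to zero in each argument, with $\mathcal F_0=\mathbb C$. Put $\mathcal F=\bigoplus_d\mathcal F_d$. Define $J_n:\mathcal F\to L^2(\mu^n)$ by

$$
J_nf=\binom nd^{-1/2}\sum_{|B|=d}f(Z_B),\qquad f\in\mathcal F_d,\ d\le n,
$$

and by zero on higher degrees. It is an isometry on the degrees up to $n$. Let $\Gamma$ act on $\mathcal F_d$ as $\Pi^{\otimes d}$, and let $P_n=\mathrm E(\cdot|T_n)$. We claim that

$$
\|P_nJ_nF-J_n\Gamma F\|_2\to0\quad\text{for every }F\in\mathcal F. \tag{6}
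$$

For $g\in\mathcal H$, let $\mathcal E(g)=\sum_di^dg^{\otimes d}/\sqrt{d!}$. These vectors span a dense subspace, as is seen by differentiating $\mathcal E(ug)$ at $u=0$ and polarizing. Also $\Gamma\mathcal E(g)=\mathcal E(\Pi g)$.

Put $Q_n=\prod_{j\le n}\{1+ig(Z_j)/\sqrt n\}$. Orthogonality and dominated convergence give

$$
\|J_n\mathcal E(g)-Q_n\|_2^2=\sum_{d\le n}\frac{\|g\|^{2d}}{d!}\Big[1-\Big\{\frac{n!}{(n-d)!\,n^d}\Big\}^{1/2}\Big]^2\to0.
$$

Next compare $Q_n$ with $\exp\{iS_n(g)/\sqrt n+\|g\|^2/2\}$. Both squared norms tend to $e^{\|g\|^2}$. So does their inner product, because $\mathrm E\{(1+iug)e^{-iug}\}=1+u^2\|g\|^2/2+o(u^2)$. Thus

$$
J_n\mathcal E(g)-\exp\{iS_n(g)/\sqrt n+\|g\|^2/2\}\to0\quad\text{in }L^2. \tag{7}
$$

Using (7) for $g$ and for $\Pi g$, together with (2), proves (6) for $F=\mathcal E(g)$. All the operators are contractions, so (6) extends to every $F$.

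**Step 2: the density.** We use Step 1 for each marginal, with the same symbols for the two sets of operators. By Condition $B_1$, the kernel $\kappa=L-1$ has a singular value expansion $\sum_jr_j\,a_j\otimes b_j$ in centered orthonormal functions, with $\sum r_j^2<\infty$. By Condition $B_2$, $r_1<1$, since $r_1=1$ would force $a_1(\mathbf X)=b_1(\mathbf Y)$.

Let $\kappa_d$ be $\prod_{j\le d}\kappa(x_j,y_j)$, symmetrized separately in the $x$'s and in the $y$'s. Then

$$
K(\kappa):=\sum_{d\ge0}\kappa_d=\sum_\alpha r^\alpha\,a_\alpha\otimes b_\alpha. \tag{8}
$$

Here $\alpha$ runs over finitely supported multi-indices, and $a_\alpha$ is the normalized symmetric tensor containing $a_j$ exactly $\alpha_j$ times. The squared norm of (8) is $\prod_j(1-r_j^2)^{-1}<\infty$. Hence $K(\kappa)\in\mathcal F_X\otimes\mathcal F_Y$.

Under the product of the marginals, $L_n=(P_n\otimes P_n)\prod_{j\le n}\{1+\kappa(\mathbf X_j,\mathbf Y_j)\}$. Expand the product. Since the aggregates are symmetric, we may symmetrize each term separately in the two samples. Each of the $\binom nd$ terms of degree $d$ then becomes $\binom nd^{-1}(J_n\otimes J_n)\kappa_d$. Therefore

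$$
L_n=(P_nJ_n\otimes P_nJ_n)K(\kappa).
$$

The kernel $\kappa_*=(\Pi\otimes\Pi)\kappa$ has singular values $\rho_j\le r_j$, and $(\Gamma\otimes\Gamma)K(\kappa)=K(\kappa_*)$. Applying (6) to simple tensors and extending by density gives

$$
\|L_n-(J_n\otimes J_n)K(\kappa_*)\|_2\to0. \tag{9}
$$

**Step 3: the limit.** Let $W$ be a centered Gaussian process on $\mathcal H$ with covariance $\langle\cdot,\cdot\rangle$. The Wiener–Itô isometry $J_\infty$ sends $\mathcal E(g)$ to $\exp\{iW(g)+\|g\|^2/2\}$. It sends $a_\alpha$ to the product of the normalized Hermite polynomials of degrees $\alpha_j$ in the $W(a_j)$. Take independent processes for the two marginals.

By (7) and the multivariate central limit theorem, $(J_n\otimes J_n)F$ converges in law to $(J_\infty\otimes J_\infty)F$ whenever $F$ is a finite combination of vectors $\mathcal E(g)\otimes\mathcal E(h)$. Approximation in norm extends this to all $F$. Also $\|(J_n\otimes J_n)F\|_2\to\|F\|$.

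Apply (8) to $\kappa_*$. By Mehler's formula, $(J_\infty\otimes J_\infty)K(\kappa_*)$ is the $L^2$ limit of the likelihood ratios of the first finitely many normal pairs. It therefore equals $L_\infty$.

By (9), $L_n\to L_\infty$ in law and $\mathrm E_0L_n^2\to\mathrm E_0L_\infty^2$. Hence $(L_n^2)$ is uniformly integrable, and the assertion about $\phi$ follows. The two displayed limits correspond to $\phi(u)=u\log u$ and $\phi(u)=u^2$.

The maximal correlation is the operator norm of the kernel $L_n-1$. The kernel $(J_n\otimes J_n)K(\kappa_*)-1$ has singular values $\rho^\alpha$ for $1\le|\alpha|\le n$, so its operator norm is $\rho_1$. The $L^2$ norm of a kernel dominates its operator norm, and (9) completes the proof. ∎

### S8 Proofs of Theorems 5.1 and 5.2

**Theorem 5.1.** Elements of $\mathcal H$ of the form $a(\mathbf X)+b(\mathbf Y)$ are clearly additive. Conversely, let $g$ be additive. Since $L>0$, the identity $S_2(g)=G_2(T_2)$ also holds almost surely under the product of the marginals. Exchanging $\mathbf Y_1$ and $\mathbf Y_2$ preserves that law and $T_2$. Thus, almost everywhere,

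$$
g(x,y)+g(x',y')=g(x,y')+g(x',y).
$$

Fixing a suitable $(x',y')$ by Fubini's theorem proves part 1.

Under the product law, conditioning on $T_n$ averages over separate permutations of the two samples. By Bayes' formula, conditioning under the true law weights a pairing $\pi$ in proportion to $\prod_iL(\mathbf X_i,\mathbf Y_{\pi(i)})$. The law in part 2 is therefore $\mathcal L\{n^{-1/2}S_n(g-\Pi g)|T_n\}$, and Theorem 2.2 applies. ∎

**Theorem 5.2.** All expectations are under $\mu^n$, and likelihood ratios are densities of absolutely continuous parts. Let $\Lambda_n$ be the likelihood ratio of the full sample. Under (4),

$$
\log\Lambda_n=n^{-1/2}S_n(g)-\tfrac12\|g\|^2+o_P(1)
$$

(van der Vaart and Wellner (1996, Lemma 3.10.11)). Hence $\Lambda_n=B_nC_n+o_P(1)$, where

$$
B_n=e^{S_n(\Pi g)/\sqrt n-\|\Pi g\|^2/2},\qquad C_n=e^{S_n(g-\Pi g)/\sqrt n-\|g-\Pi g\|^2/2}.
$$

Fix $M>0$ and put $F_n=(B_n\wedge M)(C_n\wedge M)$. By bounded convergence, $\mathrm E(F_n-\Lambda_n)_+\to0$. Thus $\mathrm E|\Lambda_n-F_n|=\mathrm E\Lambda_n-\mathrm EF_n+o(1)$. The variable $\lambda_n-\mathrm E(\Lambda_n|T_n)$ is nonnegative and has mean at most $1-\mathrm E\Lambda_n$. Together these give

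$$
\mathrm E|\lambda_n-\mathrm E(F_n|T_n)|\le1-\mathrm EF_n+o(1).
$$

By Theorem 2.2, $\mathrm E(C_n\wedge M|T_n)$ tends in $L^1$ to a constant $c_M$. By the central limit theorem, $\mathrm E(B_n\wedge M)$ tends to a constant $b_M$. Both are truncated means of lognormal variables of mean one, so both tend to one as $M\to\infty$. Since $B_n$ is a function of $T_n$,

$$
\limsup_n\mathrm E|\lambda_n-c_M(B_n\wedge M)|\le1-b_Mc_M.
$$

The sequence $\log B_n$ is tight. Letting $M\to\infty$ gives $\lambda_n-B_n\to0$ in probability, and hence $\log\lambda_n-\log B_n\to0$ in probability. ∎
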